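# Simultaneous Lyapunov Functions and Small Test Sets for the Absolute Stability Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd and Yang proved that $2^m$ vertex conditions decide whether a feedback system with $m$ sector bounded scalar nonlinearities is well posed and has a quadratic Lyapunov function. It is shown that $2^{(q+o(1))m}$ conditions of the same form suffice, where $q=2\rho/(1+\rho)$, if the conclusion is required only for sectors shrunk about their midpoints by a factor $\rho\le 1$. With high probability, one randomly drawn set of constant gains serves for all systems, of any order and with any feedthrough matrix. An example shows that no set which serves for all systems has fewer than $2^{qm}$ elements, so the exponent is exact. The result extends to systems which also contain nonexpansive dynamic blocks.

## 1 Notation and preliminaries

We write $\bigoplus$ for a block diagonal matrix, Co for the convex hull, and $\mathcal K$ for the cube $[-1,1]^m$. The constants in $O(\cdot)$ are absolute. The function $\zeta(t)=(1-t)/(1+t)$ maps $[-1,1]$ onto $[0,\infty]$, is its own inverse, and satisfies $\zeta(-t)=1/\zeta(t)$. Throughout, $m\ge2$, $0<\rho\le1$, and

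$$q=1-\zeta(\rho)=\frac{2\rho}{1+\rho}.$$

Our results concern the feedback system

$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad u_i=f_i(y_i,t),\quad i=1,\dots,m, \tag{1}$$

where $x(t)\in\mathbb R^n$ and $f_i$ is in sector $[\alpha_i,\beta_i]$. Thus at each instant $u_i$ equals $y_i$ times a gain in that interval. We parametrize the gains by $k\in\mathcal K$, and set

$$K(k)=\bigoplus_{i=1}^m\Big(\frac{\alpha_i+\beta_i}2+k_i\frac{\beta_i-\alpha_i}2\Big),\qquad \phi(k)=\det(I-DK(k)),$$

$$L(k)=K(k)(I-DK(k))^{-1},\qquad A(k)=A+BL(k)C.$$

The smaller cube $\rho\mathcal K$ corresponds to sectors with the same midpoints and $\rho$ times the widths.

The system is *well posed on* $\rho\mathcal K$ if $\phi$ has no zero there. Let $V(x)=x^TPx$ with $P=P^T>0$. We call $V$ a *simultaneous Lyapunov function* (SILF) on a set of gains if

$$A(k)^TP+PA(k)\le0 \tag{2}$$

for every $k$ in the set. A SILF on $\rho\mathcal K$ is nonincreasing along all solutions of (1) with the $f_i$ in the shrunken sectors. It therefore establishes *absolute stability* for those sectors: all such solutions are bounded.

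A function on $\mathbb R^m$ is *multiaffine* if it is affine in each variable separately. Its minimum over a box is attained at a vertex. Both $\phi$ and the entries

$$\phi\,L_{ij}=\det\begin{bmatrix}I-DK&e_j\\-e_i^TK&0\end{bmatrix} \tag{3}$$

are multiaffine, because each gain appears in only one column.

By a *linear fractional function* we always mean a ratio of two real affine functions of one variable whose denominator is positive on $[-1,1]$. Such a function is monotone on $[-1,1]$.

## 2 Test sets

Boyd and Yang [BY89, theorems 5.1 and 5.2] proved that (1) is well posed on $\mathcal K$ if and only if $\phi$ has the same nonzero sign at the $2^m$ vertices, and that in this case a SILF on the vertices is a SILF on $\mathcal K$. We ask how many constant gains a test of this kind needs.

**Definition 1** *A finite nonempty set $\mathcal T\subset\mathcal K$ is a $\rho$-test set if the following holds for every $n$, every system (1), and every $P=P^T>0$. If $\phi$ has the same nonzero sign throughout $\mathcal T$ and $V$ is a SILF on $\mathcal T$, then the system is well posed on $\rho\mathcal K$ and $V$ is a SILF on $\rho\mathcal K$.*

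Finding a SILF on $\mathcal T$ is a convex feasibility problem with $|\mathcal T|$ matrix inequalities (2). If the test succeeds, we have a Lyapunov function for the shrunken sectors. If it fails, then on the full sectors the system is ill posed or has no SILF.

Let $N(m,\rho)$ be the least size of a $\rho$-test set. The theorems of Boyd and Yang give $N(m,1)\le2^m$. Our main result determines the exponential growth of $N(m,\rho)$ for every $\rho$.

**Theorem 2.1** *There is an absolute constant $c_0$ such that for all $m\ge2$ and $0<\rho\le1$,*

$$2^{qm}\ \le\ N(m,\rho)\ \le\ 2^{qm+c_0m^{5/6}\ln m}. \tag{4}$$

Thus any fixed loss in sector width, however small, reduces the number of conditions exponentially. For $\rho=1/2$, $1/3$, and $1/9$, the number is $2^{2m/3}$, $2^{m/2}$, and $2^{m/5}$, up to subexponential factors. The saving cannot be had by discarding vertices: a test set made only of vertices must contain all of them, whatever $\rho$ may be.

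The size of the vertex test has received much attention. For $D=0$ the test goes back to Horisberger and Belanger [HB76] and Kamenetskii [Kam83]. Exact verification problems of this type are NP-hard; see Nemirovskii [Nem93] and Poljak and Rohn [PR93]. Alamo, Tempo, Ramírez, and Camacho [ATRC08] obtain smaller exact vertex sets for the special structure of interval matrices.

The closest result with a guaranteed factor is the matrix cube theorem of Ben-Tal and Nemirovski [BN02]. When $D=0$ it gives a semidefinite program of polynomial size which loses only the factor $2/\pi$, and in that case it is far preferable to our test for $\rho\le2/\pi$. It requires affine dependence on the gains. For general $D$, the scaled nonexpansivity test of [BY89, §4] has no constant factor, even for wellposedness. Indeed, Rump [Rum01] gives circulant matrices $D$ of arbitrarily large norm which are well posed for the sectors $[-1,1]$, and scaling cannot reduce the norm of a circulant.

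Asymptotically exact relaxations for general $D$ are surveyed by Scherer [Sch06]. Random sampling of constraints is the basis of the scenario approach of Calafiore and Campi [CC06], which guarantees (2) for most gains. Here we need it for *every* gain in $\rho\mathcal K$. Small sampling sets for polynomials are constructed by Becker, Klein, Slote, Volberg, and Zhang [BKSVZ23], with a loss in the uniform norm which depends on the degree. We know of no earlier test which, for arbitrary $D$ and $n$, has a guaranteed constant factor and size $c^m$ times a polynomial, with $c<2$.

In §3 we prove an inequality for functions of one variable. In §4 we use it to bound the probability that a random point of $\mathcal K$ does as well as the minimizer of a multiaffine function over $\rho\mathcal K$. In §5 we deduce the upper bound in (4), and in §6 we extend it to hybrid systems. The example in §7 gives the lower bound.

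## 3 Sums of linear fractional functions

The following theorem compares maximizing each term of a sum over $[-\rho,\rho]$ with maximizing the whole sum over $[-1,1]$.

**Theorem 3.1** *Let $\psi_1,\dots,\psi_l$ be linear fractional, let $\lambda>0$, and let $F=\sum_j|\psi_j|^\lambda$. Let $F^*$ be the maximum of $F$ over $[-1,1]$ if $\lambda<1$, and over $\{-1,0,1\}$ if $\lambda\ge1$. Then*

$$\sum_{j=1}^l\max_{|t|\le\rho}|\psi_j(t)|^\lambda\le2^qF^*.$$

We need two lemmas. For $0<\lambda<1$, put $c=\pi^{-1}\cot(\pi\lambda/2)$, $\omega(t)=(1-t^2)^{-(1+\lambda)/2}$, and

$$\mathcal Lf=c\int_0^1\frac{f(t)+f(-t)-2f(0)}{t^2}\,\omega(t)\,dt.$$

This weight and the contour argument below are classical in the theory of Abel's integral equation [Car22].

**Lemma 3.2** *Let $0<\lambda<1$ and $f=|\psi|^\lambda$, where $\psi$ is linear fractional and $\psi(0)\ne0$. Then $|f'(0)|\le f(0)+\mathcal Lf$.*

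**Proof**

By scaling and reflection we may take $\psi=(1+at)/(1+bt)$ with $a\ge0$ and $|b|<1$. Then $f'(0)=\lambda(a-b)$. Since $(1+bt)^{-\lambda}\ge1-\lambda bt$, with equality at $0$,

$$\mathcal Lf\ge I_0(a)-\lambda bI_1(a),\qquad I_0(a)=\mathcal L\big[|1+at|^\lambda\big],\quad I_1(a)=\mathcal L\big[t|1+at|^\lambda\big]. \tag{5}$$

First suppose $a\ge1$, and let $g(t)=|1+at|^\lambda\omega(t)$. The branch of $(1+as)^\lambda(s^2-1)^{-(1+\lambda)/2}$ which is positive for $s>1$ is analytic off $[-1,1]$. It vanishes at infinity and has integrable singularities at $\pm1$. Its boundary values from above have imaginary part $-\cos(\pi\lambda/2)g$ on $(-1,1)$ and real part $-\sin(\pi\lambda/2)g$ on $(-1/a,1)$. The Cauchy and Plemelj formulas therefore give

$$g(s)=c\ \mathrm{p.v.}\!\int_{-1}^1\frac{g(t)}{t-s}\,dt,\qquad -1/a<s<1.$$

At $s=0$ this says $I_1(a)=1$. Differentiating at $s=0$ shows that the Hadamard finite part of $c\int_{-1}^1 g/t^2$ is $\lambda a$. The derivative of $(1-t^2)\omega/t$ is $\lambda\omega-\omega/t^2$, so the finite part of $c\int_{-1}^1\omega/t^2$ is $\kappa=c\lambda\int_{-1}^1\omega>0$. Thus

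$$I_0(a)=\lambda a-\kappa,\qquad I_1(a)=1\qquad(a\ge1). \tag{6}$$

On $[0,1]$, the function $(1+s)^\lambda+(1-s)^\lambda$ is concave, while $(1+s)^\lambda-(1-s)^\lambda$ is convex with slope $2\lambda$ at $0$. Hence $I_0$ is concave and $I_1$ is convex on $[0,1]$. Both vanish at $0$, so (6) gives

$$I_0(a)\ge a(\lambda-\kappa),\qquad \kappa a\le I_1(a)\le a\qquad(0\le a\le1). \tag{7}$$

In particular $\kappa\le1$.

By (5) it suffices to show that $I_0-\lambda bI_1-\lambda|a-b|\ge-1$. For $a\ge1$ the left side equals $-\kappa$. For $a\le1$ it is concave in $b$, so we need only check $b=\pm1$. By (7) it is at least $-a\kappa-(1-a)\lambda$ at $b=1$, and at least $-\lambda-(1-\lambda)a\kappa$ at $b=-1$. Both numbers are at least $-1$. ■

Let $z_0=1/2$ if $\lambda<1$, and $z_0=1$ if $\lambda\ge1$.

**Lemma 3.3** *Let $\psi\not\equiv0$ be linear fractional, let $\lambda>0$, and put*

$$M(z)=\max_{|t|\le\zeta(z)}|\psi(t)|^\lambda,\qquad S=|\psi(1)|^\lambda+|\psi(-1)|^\lambda.$$

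*Then $M$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$, and for almost all $z\in(0,z_0)$,*

$$-zM'(z)\le(z\ln2-1)M(z)+2^{-z}S. \tag{8}$$

**Proof**

The maximum is attained at one of $\pm\zeta(z)$ and is positive for $z<1$. This gives the regularity of $M$.

Fix a point $z$ at which $M$ is differentiable. By reflection and scaling, assume that the maximum is attained at $\zeta(z)$ and that $\psi(\zeta(z))=1$. Then $\psi$ is nondecreasing, and $M'(z)$ is the derivative of $\psi(\zeta(\cdot))^\lambda$ at $z$. With $w=2^z$, the right side of (8) is

$$R=\ln w-1+S/w\ \ge\ \ln S.$$

If $\psi$ is constant, (8) follows. Otherwise write $\psi(1)=1+a$ and $\psi(-1)=1-b$ with $a,b>0$. Comparing values at $s=0,1,\infty$ gives

$$\psi(\zeta(zs))=1+\frac{ab(1-s)}{b+as}. \tag{9}$$

So we must prove $\lambda d\le R$, where $d=ab/(a+b)$.

If $b\le2$, then $d\le2a/(a+2)\le\ln(1+a)$, and hence $\lambda d\le\ln S\le R$.

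Now let $b>2$. Then $S=(1+a)^\lambda+(b-1)^\lambda>2$, so $R$ is decreasing in $w\in[1,2]$, and

$$R\ge\ln2-1+S/2.$$

Put $h=(a+b)/2>1$, and note that $d\le h/2$. We will use the tangent line bound

$$e^x\ge2x+2-2\ln2. \tag{10}$$

Suppose $\lambda\ge1$. By convexity $S/2\ge h^\lambda$. If $h\ge2$, then $\lambda d\le\lambda(h-1)\le h^\lambda-1\le R$. If $h\le2$, then $ab=b(2h-b)\le4(h-1)$, so $d\le2(h-1)/h\le2\ln h$. By (10), $\lambda d\le h^\lambda-2+2\ln2\le R$.

Suppose finally that $\lambda<1$, so $z\le1/2$. Then $|\zeta(4z)|\le\zeta(z)$, and (9) is at least $-1$ at $s=4$. This says $3ab\le2(b+4a)$, which implies $d\le8/3$. By concavity $S\ge1+(2h-1)^\lambda$, so (10) gives

$$R\ge\tfrac12+\lambda\ln(2h-1)\ge\lambda\big(\tfrac12+\ln(2h-1)\big).$$

The concave function $\frac12+\ln(2h-1)$ is at least $h/2$ at $h=1$ and at $h=11/2$, and hence between them. For $h\ge11/2$ it exceeds $8/3$. It is therefore always at least $d$. ■

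**Proof of theorem 3.1**

Discard the $\psi_j$ which vanish identically. Let $\Phi(z)$ be the sum of the functions $M(z)$ of lemma 3.3 for the remaining ones. We must show that

$$\Phi(z)\le2^{1-z}F^*,\qquad0\le z\le1. \tag{11}$$

We first treat $z\ge z_0$. For $\lambda\ge1$ this is just $F(0)\le F^*$. For $\lambda<1$, let $\tau_0=-\frac12\ln z$, so that $\tanh\tau_0=\zeta(z)$. Choose signs $s_j$ such that the $j$th maximum is attained at $s_j\zeta(z)$. Fix $\mu>1$, and consider the continuous function

$$E(\theta,\tau)=e^{-\mu\tau}\sum_j|\psi_j(\tanh(\theta+s_j\tau))|^\lambda$$

on the compact set $[-\infty,\infty]\times[0,\tau_0]$. Suppose that its maximum exceeds $F^*$. Then at a maximizer $\theta$ is finite and $\tau>0$.

At this maximizer put

$$f_j(t)=|\psi_j(\tanh(\theta+s_j\tau+\operatorname{artanh}t))|^\lambda.$$

By the addition formula for $\tanh$, each $f_j$ is again the $\lambda$th power of the modulus of a linear fractional function. Their sum is maximal at $t=0$, so $\mathcal L\sum f_j\le0$. No $f_j$ vanishes at $0$, since it would grow like $|t|^\lambda$ while the other terms decrease at most linearly.

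Lemma 3.2 now gives $\sum|f_j'(0)|\le\sum f_j(0)$. Hence $\partial E/\partial\tau\le(1-\mu)E<0$, which is impossible at a maximizer with $\tau>0$. Thus $E(0,\tau_0)\le F^*$. Letting $\mu\to1$ gives $\Phi(z)\le z^{-1/2}F^*$. By convexity of $-\ln z$, we have $z^{-1/2}\le2^{1-z}$ on $[1/2,1]$. This proves (11) for $z\ge z_0$.

For $z<z_0$, sum (8) over $j$ and use $F(1)+F(-1)\le2F^*$. Almost everywhere,

$$\frac{d}{dz}\,\frac{2^z\Phi-2F^*}{z}=\frac{2^z}{z^2}\Big(z\Phi'+(z\ln2-1)\Phi+2^{1-z}F^*\Big)\ge0.$$

The function being differentiated is nonpositive at $z_0$, and hence on $(0,z_0]$. The case $z=0$ follows by continuity. ■

## 4 Sampling a multiaffine function

Let $J=\lceil m^{1/6}\rceil$ and $\epsilon=1/J$. Let $\Gamma$ be the set of integer multiples of $\epsilon^5$ in $[-1,1]$. The *histogram* of a vector in $\Gamma^m$ records how often each value occurs in it. The number $Z$ of histograms satisfies

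$$\ln Z\le|\Gamma|\ln(m+1)=O(m^{5/6}\ln m).$$

A *random gain* is drawn by choosing a histogram uniformly, and then choosing uniformly a vector with that histogram. This distribution depends only on $m$.

**Theorem 4.1** *If $p$ is multiaffine and $k$ is a random gain, then*

$$\Pr\Big\{p(k)\le\min_{\rho\mathcal K}p\Big\}\ge2^{-qm-O(m^{5/6}\ln m)}.$$

The proof occupies the rest of this section. Some vertex of $\mathcal K$ belongs to the event, so its probability is at least $2^{-m}/Z$. This settles the case of bounded $m$. It also settles the case $\rho>1-\epsilon$, since $q\ge\rho$. If $\rho<\epsilon$, we may increase $\rho$ to $\epsilon$, which increases $q$ by at most $2\epsilon$. We therefore assume that $J$ exceeds a suitable absolute constant and that

$$\epsilon\le\rho\le1-\epsilon.$$

After subtracting a constant from $p$, we have $\min_{\rho\mathcal K}p=p(\rho\sigma)=0$ for some $\sigma\in\{-1,1\}^m$.

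The idea is as follows. The value $p(\rho\sigma)$ is an average of $p$ over points which agree with $\sigma$ on a random set of coordinates and vanish elsewhere. If we keep only the coordinate subcubes on which $p$ is positive, the average changes. We fix the coordinates one at a time, and use theorem 3.1 to preserve this discrepancy until subcubes of relative dimension about $q$ reveal a nonpositive value of $p$.

### 4.1 Passing to the grid

We will measure the discrepancy with the increasing function

$$\Psi(v)=\big(1+v^{-1/J^3}\big)^{-J^4},\qquad\Psi(0)=0.$$

As a function of $\ln v$, $\ln\Psi$ has first derivative in $(0,J)$ and second derivative in $[-\epsilon^2/4,0)$. Also

$$\Psi(1)=2^{-J^4},\qquad\Psi(v)\le\min(1,v)^J,\qquad\Psi(\theta v)\ge\theta^J\Psi(v)\quad(0<\theta\le1). \tag{12}$$

**Lemma 4.2** *Let $\psi_1,\dots,\psi_l$ be linear fractional, with $\max_{|t|\le\rho}|\psi_i(t)|\ge v>0$ for each $i$. Then for some $\xi\in\Gamma$,*

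$$\frac1l\sum_i\Psi(|\psi_i(\xi)|)\ge2^{-q-O(\epsilon\ln J)}\Psi(v).$$

**Proof**

By scaling down, we may assume that each maximum equals $v$. Write $u_i=|\psi_i|/v=|\ell_i(t)|/(1+b_it)$, with $\ell_i$ affine and $|b_i|<1$. Since $\epsilon\le\rho\le1-\epsilon$, the absolute values of the two coefficients of $\ell_i$ have a sum $s_i\in[\epsilon,2/\epsilon]$.

It follows that $u_i(t)\le4/\epsilon^2$ for $|t|\le1-\epsilon/2$. If $t\in[-1,1]$ is at distance at least $d\le1$ from the zero of $\ell_i$ (if there is one), then $|\ell_i(t)|\ge ds_i/3$. For $d=\epsilon^4/2$ this gives $u_i(t)\ge\epsilon^5/12$.

Let $\lambda=v\Psi'(v)/\Psi(v)$. By Taylor's theorem,

$$\Psi(vu)\ge\Psi(v)u^\lambda e^{-\epsilon^2(\ln u)^2/8}\ge(1-O(\epsilon))\Psi(v)u^\lambda,\qquad\frac{\epsilon^5}{12}\le u\le\frac4{\epsilon^2}. \tag{13}$$

Let $r=1-\epsilon$. Apply theorem 3.1 to the functions $\psi_i(rt)$, with $\rho/r$ in place of $\rho$. This increases $q$ by at most $\epsilon$, so there is $t_0\in[-r,r]$ with

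$$\frac1l\sum_iu_i(t_0)^\lambda\ge2^{-q-\epsilon}. \tag{14}$$

If $\lambda\ge1$, we may take $t_0\in\{-r,0,r\}\subset\Gamma$, and we set $\xi=t_0$. The terms with $u_i(t_0)<\epsilon$ contribute at most $\epsilon$ to (14), and (13) applies to all the others. This proves the lemma in this case.

If $\lambda<1$, we round at random. Let $X=\epsilon^3\tan\Theta$, with $\Theta$ uniform on $(-\pi/2,\pi/2)$, and let $\xi$ be a point of $\Gamma$ nearest to $t_0+X$.

Fix $i$ with $u_i(t_0)>0$, and write $\ell_i(t_0+X)=\ell_i(t_0)(1+aX)$. Let $\mathcal E$ be the event that $|X|\le\epsilon^2$ and that $t_0+X$ is at distance at least $\epsilon^4$ from the zero of $\ell_i$. The Cauchy density of $X$ gives $\Pr(\mathcal E^c)\le2\epsilon$.

On $\mathcal E$, the number $u_i(\xi)$ is in the range of (13). Moreover $|\ell_i(\xi)|\ge(1-\epsilon)|\ell_i(t_0+X)|$ and $1+b_i\xi\le(1+2\epsilon)(1+b_it_0)$. With $\Theta_0=\arctan(a\epsilon^3)$, we obtain

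$$\frac{u_i(\xi)}{u_i(t_0)}\ge(1-3\epsilon)|1+aX|\ge(1-3\epsilon)e^Y,\qquad Y=\ln|\cos(\Theta-\Theta_0)|-\ln\cos\Theta.$$

By periodicity $\mathbb EY=0$. Since $Y\le-\ln\cos\Theta$, we have $\mathbb E[Y1_{\mathcal E^c}]\le O(\epsilon\ln J)$. Therefore

$$\mathbb E[e^{\lambda Y}1_{\mathcal E}]\ge\Pr(\mathcal E)-\lambda\,\mathbb E[Y1_{\mathcal E^c}]\ge1-O(\epsilon\ln J).$$

By (13), $\mathbb E\,\Psi(|\psi_i(\xi)|)\ge(1-O(\epsilon\ln J))\Psi(v)u_i(t_0)^\lambda$. Average over $i$, use (14), and choose an outcome $\xi$ which is at least as good as the mean. ■

### 4.2 Safe sets of coordinates

A *partial assignment* $a$ gives values in $[-1,1]$ to some of the coordinates. Let $U$ be the set of the remaining coordinates, and let $l=|U|$.

For any $S\subseteq\{1,\dots,m\}$, form a box as follows. The coordinates in $S$ range over $[-1,1]$. The other coordinates take their assigned values, or $0$ if they are unassigned. We call $S$ *safe* for $a$ if $p>0$ on this box, and *very safe* if $S\cup\{i\}$ is safe for every $i\in\{1,\dots,m\}$. Both properties pass to subsets, and very safe sets are safe.

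For $S\subseteq U$, let $(a,\sigma_S,0)$ be the point which extends $a$ by $\sigma$ on $S$ and by $0$ on $U\setminus S$. Put

$$w_a(S)=\rho^{|S|}(1-\rho)^{l-|S|}\,p(a,\sigma_S,0).$$

Since $p$ is multiaffine, the sum of $w_a(S)$ over all $S\subseteq U$ is $p_a=p(a,\rho\sigma_U)$. Let $G_a$ be the sum over the safe $S\subseteq U$, and $G'_a$ the sum over the very safe ones. Let $\eta_a$ be the probability that $S$ is not very safe, when $S$ contains each element of $U$ independently with probability $q$.

Finally, let $\mathcal W$ be the set of points of $\Gamma^m$ from which a point with $p\le0$ can be reached by changing at most one coordinate to $\pm1$. When the values of $a$ lie in $\Gamma$, define

$$H_a=\sum_{b\in\Gamma^U,\ (a,b)\in\mathcal W}\frac1{\#(b)},$$

where $\#(b)$ is the number of distinct rearrangements of $b$. A random gain lies in $\mathcal W$ with probability $H_\emptyset/Z$. For $i\in U$, we write $a[i,t]$ for the extension of $a$ which gives coordinate $i$ the value $t$.

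**Lemma 4.3** *For every partial assignment $a$ with values in $\Gamma$,*

$$(1-\eta_a)G_a\le G'_a\le G_a, \tag{15}$$

$$H_a\ge\eta_a^J\,2^{-(q+\epsilon)l}, \tag{16}$$

$$H_a\ge\frac1l\sum_{i\in U}H_{a[i,\xi]}\qquad\text{if }l\ge1\text{ and }\xi\in\Gamma. \tag{17}$$

**Proof**

Let $S$ be the random set in the definition of $\eta_a$, and let $\chi$ be the indicator that $S$ is not very safe. Define

$$h(S)=(1+\rho)^l\,2^{-|S|}\,p(a,\sigma_S,0)$$

if $S$ is safe, and $h(S)=0$ otherwise. Since $\rho/q=(1+\rho)/2$ and $(1-\rho)/(1-q)=1+\rho$, we have $G_a=\mathbb Eh$ and $G_a-G'_a=\mathbb E[h\chi]$.

An affine function which is positive on $[-1,1]$ is at most twice as large at an endpoint as at $0$. Hence $h$ is nonincreasing in $S$, while $\chi$ is nondecreasing. Harris's inequality [Har60] states that two such functions of a set with independent elements have nonpositive covariance. This gives (15).

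If $S\subseteq U$ is not very safe, then $p\le0$ at a vertex of the box of some $S\cup\{i\}$. So $(a,b)\in\mathcal W$ for some $b$ with entries $\pm1$ on $S$ and $0$ on $U\setminus S$. Different sets $S$ give different vectors $b$. With $j=|S|$,

$$\frac1{\#(b)}\ge2^{-j}\binom lj^{-1}\ge2^{-j}q^j(1-q)^{l-j}.$$

Thus $H_a\ge\mathbb E[\chi2^{-|S|}]$, and Hölder's inequality gives

$$\eta_a^J\le H_a\big(\mathbb E\,2^{|S|/(J-1)}\big)^{J-1}.$$

Now (16) follows from Hoeffding's bound $\mathbb Ee^{t|S|}\le e^{tql+t^2l/8}$ [Hoe63].

For (17), consider a term $b$ of $H_a$ in which $\xi$ occurs $j$ times. If $j=0$, it contributes nothing to the right side. Otherwise it appears in $j$ of the sums $H_{a[i,\xi]}$, each time with weight $l/(j\,\#(b))$, so it contributes $1/\#(b)$. ■

### 4.3 The induction

**Lemma 4.4** *There is an absolute constant $c_1$ such that the following holds with $\gamma=2^{-q-c_1\epsilon\ln J}$. For every partial assignment $a$ with values in $\Gamma$, and every positive $g\in[G'_a,G_a]$,*

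$$H_a\ge(4m)^{-J}\gamma^{\,l}\,\Psi(v),\qquad v=|p_a/g-1|.$$

**Proof**

We use induction on $l$. If $\eta_a\ge\min(1,v)/(4m)$, the assertion follows from (12) and (16). This covers $l=0$: there either $\eta_a=1$, or else $\eta_a=0$, $G'_a=G_a=p_a$, and $v=0$.

Suppose then that $l\ge1$ and $\eta_a<\min(1,v)/(4m)$. In particular the empty set is very safe. For $i\in U$, define

$$g_i(t)=\sum w_{a[i,t]}(S),$$

where the sum is over those $S\subseteq U\setminus\{i\}$ for which $S\cup\{i\}$ is safe for $a$. This family is nonempty and does not depend on $t$. So $g_i$ is affine and positive on $[-1,1]$, and

$$\psi_i(t)=p_{a[i,t]}/g_i(t)-1$$

is linear fractional.

The box of $S\cup\{i\}$ is the same for $a$ and for $a[i,t]$. Hence the family contains every subset of $U\setminus\{i\}$ which is very safe for $a[i,t]$, and all its members are safe for $a[i,t]$. Therefore

$$G'_{a[i,t]}\le g_i(t)\le G_{a[i,t]}. \tag{18}$$

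Next, $w_{a[i,\rho\sigma_i]}(S)=w_a(S)+w_a(S\cup\{i\})$. So $g_i(\rho\sigma_i)$ is the sum of $w_a(S)$ over all $S\subseteq U$ for which $S\cup\{i\}$ is safe, and it lies in $[G'_a,G_a]$. By (15), the ratio $\theta=g/g_i(\rho\sigma_i)$ lies between $1-\eta_a$ and $1/(1-\eta_a)$. It follows that

$$|\psi_i(\rho\sigma_i)|=|\theta(p_a/g-1)+\theta-1|\ge(1-\eta_a)v-2\eta_a\ge(1-1/m)v.$$

By lemma 4.2 and (12), there is $\xi\in\Gamma$ with

$$\frac1l\sum_{i\in U}\Psi(|\psi_i(\xi)|)\ge2^{-q-O(\epsilon\ln J)}(1-1/m)^J\,\Psi(v)\ge\gamma\Psi(v).$$

The last step holds for a large enough absolute $c_1$, since $J/m=O(\epsilon)$.

By (18), the induction hypothesis applies to each $a[i,\xi]$ with the number $g_i(\xi)$. It gives

$$H_{a[i,\xi]}\ge(4m)^{-J}\gamma^{\,l-1}\Psi(|\psi_i(\xi)|).$$

Averaging over $i$ and using (17) completes the induction. ■

**Proof of theorem 4.1**

If $G_\emptyset=0$, then $\eta_\emptyset=1$, and we use (16). Otherwise we use lemma 4.4 with $g=G_\emptyset$. Here $v=1$, because $p_\emptyset=p(\rho\sigma)=0$, so $H_\emptyset\ge(4m)^{-J}\gamma^m2^{-J^4}$. In either case,

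$$\Pr\{k\in\mathcal W\}=H_\emptyset/Z\ge2^{-qm-O(m^{5/6}\ln m)}.$$

Changing one coordinate of a point of $\Gamma^m$ changes its probability by a factor of at most $m$. Each point is within one change of at most $m|\Gamma|$ points. Hence $\Pr\{p(k)\le0\}\ge\Pr\{k\in\mathcal W\}/(m^2|\Gamma|)$. ■

## 5 The absolute stability problem

Theorem 4.1 concerns one function at a time, whereas a test set must serve for all systems. Let $\mathcal P$ be the family of functions

$$p(k)=\gamma_0+\gamma_1\phi(k)+\operatorname{Tr}\big(Y\phi(k)L(k)\big), \tag{19}$$

where $\gamma_0,\gamma_1\in\mathbb R$, the matrices $Y,D\in\mathbb R^{m\times m}$, and the sectors are all arbitrary. The product $\phi L$ is defined everywhere by (3), so these functions are multiaffine. Note that $\mathcal P$ does not depend on $n$.

Call a finite nonempty set $\mathcal T\subset\mathcal K$ *$\rho$-dominant* if

$$\min_{\mathcal T}p\le\min_{\rho\mathcal K}p\qquad\text{for all }p\in\mathcal P. \tag{20}$$

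The set of vertices is $1$-dominant. Smaller sets come from theorem 4.1 by a counting argument of the kind used for $\varepsilon$-nets [HW87].

**Theorem 5.1** *There is an absolute constant $c_2$ such that, if $N\ge2^{qm+c_2m^{5/6}\ln m}$, then $N$ independent random gains form a $\rho$-dominant set with probability at least $1-e^{-m}$.*

**Proof**

For fixed $k$, (19) is a polynomial of degree at most $d=2m+1$ in $\nu=2m^2+2m+2$ real parameters. Warren's theorem [War68], in the form given in [GJ95], states that $M\ge\nu$ polynomials of degree at most $d$ in $\nu$ variables realize at most $(8edM/\nu)^\nu$ sign patterns in $\{-,0,+\}^M$.

Take $M=|\Gamma|^m$. As $p$ ranges over $\mathcal P$, there are then at most $e^{O(m^3\ln m)}$ different sets $\{k\in\Gamma^m\mid p(k)\le0\}$.

Since $\mathcal P$ is closed under adding constants, these include all the sets $\{k\in\Gamma^m\mid p(k)\le\min_{\rho\mathcal K}p\}$. Each of the latter has probability at least $\delta$, the bound of theorem 4.1. The probability that the sample misses one of them is at most $e^{O(m^3\ln m)-N\delta}$. For large enough $c_2$ this is at most $e^{-m}$. ■

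### 5.1 Wellposedness

**Theorem 5.2** *Let $\mathcal T$ be $\rho$-dominant. If $\phi$ has the same nonzero sign throughout $\mathcal T$, then it has that sign throughout $\rho\mathcal K$. Otherwise the system is not well posed on $\mathcal K$.*

**Proof**

For the first assertion, apply (20) to $\phi$ or $-\phi$. The second holds because $\mathcal K$ is connected. ■

**Remark**

Take the sectors $[-1,1]$, and let $\mu_{\mathbb R}(D)$ be the structured singular value of the real matrix $D$ for nonrepeated real scalar blocks. Given a $\rho$-dominant set from theorem 5.1, evaluating $2^{(q+o(1))m}$ determinants proves either $\mu_{\mathbb R}(D)<1/\rho$ or $\mu_{\mathbb R}(D)\ge1$.

### 5.2 Existence of a quadratic Lyapunov function

**Theorem 5.3** *Let $\mathcal T$ be $\rho$-dominant, and suppose that $\phi$ has the same nonzero sign throughout $\mathcal T$. Then*

$$\{L(k)\mid k\in\rho\mathcal K\}\subseteq\operatorname{Co}\{L(k)\mid k\in\mathcal T\}, \tag{21}$$

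*and every SILF on $\mathcal T$ is a SILF on $\rho\mathcal K$. In particular, every $\rho$-dominant set is a $\rho$-test set.*

**Proof**

By theorem 5.2, $\phi$ has one sign $s\in\{-1,1\}$ on $\mathcal T\cup\rho\mathcal K$. Suppose that (21) fails at $k^*\in\rho\mathcal K$. By separation, there are $\gamma_1$ and $Y$ such that $\gamma_1+\operatorname{Tr}YL(k)$ is nonnegative on $\mathcal T$ and negative at $k^*$. Multiplying by $s\phi(k)$ gives a member of $\mathcal P$ which violates (20). This proves (21).

The left side of (2) is affine in $L(k)$, so (2) extends from $\mathcal T$ to $\rho\mathcal K$. ■

Theorems 5.1 and 5.3 prove the upper bound in (4). With $\rho=1$ and $\mathcal T$ the set of vertices, theorems 5.2 and 5.3 reduce to the results of [BY89].

**Remark**

The inclusion (21) does not involve $P$. Every solution for the shrunken sectors satisfies $\dot x\in\operatorname{Co}\{A(k)x\mid k\in\mathcal T\}$. The same matrices can therefore be used in a search for a nonquadratic convex Lyapunov function, as in Brayton and Tong [BT79].

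## 6 Hybrid results

Suppose that, besides the $m$ memoryless channels, the system has channels $\tilde u_j=\Delta_j(\tilde y_j)$, $j=1,\dots,r$, of any dimensions. Each $\Delta_j$ is causal and nonexpansive:

$$\int_0^T\|\tilde u_j\|^2dt\le\int_0^T\|\tilde y_j\|^2dt\qquad\text{for all }T\ge0.$$

Let $D$ denote the $m\times m$ feedthrough block of the memoryless channels, and define $\phi$ and $L$ as before. Closing these channels with the gain $k$ gives

$$\begin{bmatrix}\dot x\\ \tilde y\end{bmatrix}=M(k)\begin{bmatrix}x\\ \tilde u\end{bmatrix}, \tag{22}$$

where $M(k)$ is an affine function of $L(k)$.

Theorem 6.1 of [BY89] uses all the vertices to search for $P>0$ and $\lambda_j>0$ such that

$$2x^TP\dot x+\sum_j\lambda_j\|\tilde y_j\|^2\le\sum_j\lambda_j\|\tilde u_j\|^2\qquad\text{for all }x,\tilde u, \tag{23}$$

with $\dot x$ and $\tilde y$ given by (22). For each $k$ this is a linear matrix inequality in $P$ and the $\lambda_j$.

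**Theorem 6.1** *Let $\mathcal T$ be $\rho$-dominant, and suppose that $\phi$ has the same nonzero sign throughout $\mathcal T$. If $P=P^T>0$ and $\lambda_1,\dots,\lambda_r>0$ satisfy (23) for every $k\in\mathcal T$, then they satisfy it for every $k\in\rho\mathcal K$. In this case $x$ is bounded along every solution, for all nonexpansive $\Delta_j$ and all $f_i$ in the shrunken sectors.*

**Proof**

For fixed $x$ and $\tilde u$, the left side of (23) is a convex function of $L(k)$. So the first assertion follows from (21). Integrating (23) along a solution gives $V(x(T))\le V(x(0))$. ■

## 7 An example

A family of systems with one state and diagonal $D$ shows that the exponent $q$ cannot be lowered. Take the sectors $[-1,1]$. For $\sigma\in\{-1,1\}^m$ and $0<b<1$, let

$$A=m\zeta(b^2\rho)-m,\qquad B=2b\,\sigma^T,\qquad C=[1\ \cdots\ 1]^T,\qquad D=-b\bigoplus_i\sigma_i.$$

Then $\phi(k)=\prod_i(1+b\sigma_ik_i)$ is positive on $\mathcal K$, and

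$$A(k)=m\zeta(b^2\rho)-\sum_i\zeta(b\sigma_ik_i).$$

Since $\zeta$ is decreasing, $A(\rho\sigma)>0$. So each of these systems is unstable for a constant gain in $\rho\mathcal K$.

**Theorem 7.1** *Every $\rho$-test set has at least $2^{qm}$ elements. A $\rho$-test set consisting only of vertices contains all $2^m$ of them.*

**Proof**

Let $\mathcal T$ be a $\rho$-test set, and fix $\sigma$. For each $b$, some $k\in\mathcal T$ has $A(k)>0$. Otherwise $V=x^2$ would be a SILF on $\mathcal T$ but not on $\rho\mathcal K$. Since $\mathcal T$ is finite, one $k$ works for a sequence $b\to1$. For this $k$,

$$\sum_i\zeta(\sigma_ik_i)\le m\zeta(\rho)=(1-q)m. \tag{24}$$

Because $\zeta(-1)=\infty$, the only vertex which satisfies (24) is $\sigma$. This proves the second assertion.

For the first, (24) gives

$$2^m\,2^{-(1-q)m}\le\sum_\sigma\sum_{k\in\mathcal T}\prod_i2^{-\zeta(\sigma_ik_i)}=\sum_{k\in\mathcal T}\prod_i\big(2^{-\zeta(k_i)}+2^{-1/\zeta(k_i)}\big).$$

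It remains to show that $2^{-z}+2^{-1/z}\le1$. This is clear for $z=0$ and $z=\infty$. Otherwise, with $x=2^{-z}$, it is equivalent to

$$\ln x\,\ln(1-x)\le(\ln2)^2.$$

The left side is symmetric about $1/2$, and its derivative has the sign of $(1-x)\ln(1-x)-x\ln x$. This last function is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. Hence the maximum is at $x=1/2$. ■

This completes the proof of theorem 2.1.

**Remark**

The lower bound holds even if a test set is required to work only for first order systems known to be well posed on $\mathcal K$. The scalar inequality above is an equality at $k_i\in\{-1,0,1\}$, the three values used for the subcubes in §4.2. It is a relative of the extremal property of the erasure channel in coding theory [Ari09].

## 8 Conclusion

We have determined, up to a subexponential factor, how many constant gains a system independent simultaneous Lyapunov test needs in order to certify sectors of relative width $\rho$. The number is $2^{2\rho m/(1+\rho)}$. The count $2^m$ of Boyd and Yang is thus optimal at $\rho=1$, and is exponentially larger than necessary at every fixed $\rho<1$.

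The upper bound is asymptotic. We have not optimized the term $m^{5/6}\ln m$, and we claim no practical saving for small $m$. The test sets are drawn at random, and we have no efficient deterministic construction. The lower bound applies to test sets in the sense of definition 1, and does not exclude faster methods of other kinds.
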